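# Constructing a Single Repair in the Presence of Universal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *repair* of a database is a consistent instance whose difference from the database is minimal under inclusion. Staworko and Chomicki gave a polynomial repairing algorithm for denial constraints and full tuple-generating dependencies (TGDs). We study, in data complexity, how much disjunction can be added before finding even one repair becomes intractable.

We introduce two syntactic parameters of a set of universal constraints, the *disjunction width* and the *guard level*. If the width is at most the guard level, a repair can be constructed in polynomial time. This condition is sharp. For every $k\ge2$ there is a fixed set of width $k$ and guard level $k-1$, over $k$-ary relations, for which constructing a repair is NP-hard.

The threshold is attained by every set of full TGDs that has finite guard level and uses no constants or built-in predicates, and in particular by every nontrivial join dependency. Such a set becomes hard after adding suitable denial constraints and disjunctive constraints with one premise, whose width exceeds its guard level by one. We also give a fixed set of universal constraints for which finding an arbitrary repair is as hard as finding one with the fewest changes.

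## 1 Introduction

Data merged from several sources, or maintained without constraint enforcement, often violates its integrity constraints. Arenas, Bertossi and Chomicki [3] proposed to interpret such data through its *repairs*, the consistent instances reachable by an inclusion-minimal set of insertions and deletions. Consistent query answering reasons about all repairs. A user who wants to clean the database needs only one, and may not care which.

For denial constraints, a greedy pass over the facts produces a repair. Staworko and Chomicki [17] extended this procedure to full TGDs. Their algorithm is *sound*, meaning that every run returns a repair, and *complete*, meaning that every repair is returned by some run. It does not handle disjunction, which is the one feature separating their class from arbitrary universal constraints.

**Example 1.** Consider a relation $\mathit{Offer}(\mathit{Course},\mathit{Teacher},\mathit{Book})$ with the constraints

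$$\mathit{Offer}(c,t,b')\land \mathit{Offer}(c,t',b)\to \mathit{Offer}(c,t,b),$$
$$\mathit{Offer}(c,t,b)\to \mathit{Owns}(t,b)\lor \mathit{Borrows}(t,b).$$

The first is a join dependency (JD): every teacher of a course uses all of its books. Take the instance

$$\{\mathit{Offer}(db,\mathit{Ann},b_1),\ \mathit{Offer}(db,\mathit{Bob},b_2),\ \mathit{Owns}(\mathit{Ann},b_1),\ \mathit{Owns}(\mathit{Bob},b_2)\}.$$

Deleting either $\mathit{Offer}$ fact gives a repair. If both are kept, the JD creates the pairs $(\mathit{Ann},b_2)$ and $(\mathit{Bob},b_1)$. Each new pair requires a decision between owning and borrowing, which gives four more repairs.

Now replace the second constraint by $\mathit{Offer}(c,t,b)\to \mathit{Staff}(t)\lor \mathit{Visitor}(t)$. The JD creates no new teachers, so it creates no new decisions.

We show that this difference locates the limit of polynomial repairing. The closest known results are the following.

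- For full TGDs and denial constraints, there is a sound and complete polynomial repairing algorithm [17].
- For some fixed set of universal constraints, repair *checking* is coNP-complete [17].
- For some fixed constraints with existential quantification, constructing a deletion-only repair is NP-hard [1, 14].

The second result does not show that a repair is hard to construct, because an algorithm may avoid the repairs that are hard to recognize. In fact, our algorithm finds a repair in polynomial time for the very constraints used in that result. The third result relies on existential quantifiers (see Section 6). To our knowledge, no hardness result for constructing a repair under fixed universal constraints was known.

Informally, the *disjunction width* $dw$ is the number of values that a disjunctive decision concerns. The *guard level* $gl$ is the size up to which the constraints create no new combinations of values. We prove the following.

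- **Upper bound.** If $dw(F)\le gl(F)$, a repair w.r.t. $F$ can be constructed in polynomial time (Theorem 1). Completeness cannot be retained, even at width 1, unless NP = coNP (Proposition 2).
- **Lower bounds.**
  - For a fixed set of seven constraints, one arbitrary repair suffices to solve any NP optimization problem with polynomially bounded costs (Theorem 2).
  - For every $k\ge2$, constructing a repair is NP-hard for a fixed set with $dw=k$ and $gl=k-1$ over $k$-ary relations (Theorem 4).
  - Let $\Sigma$ be any set of full TGDs without constants and built-in predicates, with finite guard level. Adding suitable denial constraints and one-premise constraints of width $gl(\Sigma)+1$ makes the problem NP-hard (Theorem 5).

The lower bounds exhibit hard sets above the threshold. They do not say that every set above it is hard, and Proposition 1 gives exceptions.

Sections 2 and 3 fix the terminology and introduce the two parameters. Section 4 presents the algorithm and Section 5 the lower bounds. Section 6 reviews related work, and Section 7 concludes.

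## 2 Preliminaries

A *schema* is a finite set of relation names with arities. A *fact* is a ground relational atom, and an *instance* is a finite set of facts. Values come from one infinite domain, the rationals.

### 2.1 Integrity constraints

A *universal constraint* is a universally quantified implication

$$R_1(\bar x_1)\land\dots\land R_n(\bar x_n)\land\varphi\;\to\;P_1(\bar y_1)\lor\dots\lor P_m(\bar y_m),$$

where $n\ge1$, $m\ge0$, and $\varphi$ is a Boolean combination of built-in comparisons. Atoms may contain constants. We require *safety*: every variable occurs in some $R_i(\bar x_i)$. The $R_i(\bar x_i)$ are the *lhs atoms* and the $P_j(\bar y_j)$ are the *rhs atoms*. All sets of constraints are finite.

We use the following classes.

1. *Denial constraints* have $m=0$. Their rhs is written **false**.
2. *Full TGDs* have $m=1$. A full TGD is *pure* if it has no constants and no built-in predicates.
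3. A *join dependency* $\bowtie[X_1,\dots,X_n]$ states that a relation is the join of its projections on $X_1,\dots,X_n$. We write it as a pure full TGD, as in Example 1.
4. *Linear constraints* have $n=1$. They include full inclusion dependencies and their disjunctive versions.

A *ground rule* is obtained by substituting values for the variables of a constraint so that $\varphi$ holds. An instance $J$ is *consistent* with $F$, written $J\models F$, if every ground rule with all its lhs facts in $J$ has an rhs fact in $J$. The empty instance is always consistent.

### 2.2 Repairs

Let $\Delta(I,J)=(I\setminus J)\cup(J\setminus I)$.

**Definition 1** ([3]). A *repair* of $I$ w.r.t. $F$ is a consistent instance $J$ such that no consistent $J'$ satisfies $\Delta(I,J')\subsetneq\Delta(I,J)$.

### 2.3 Computational problems

The set $F$ is always fixed. *Repair construction* for $F$ asks, given $I$, for some repair of $I$. We call it *NP-hard* if an NP-complete problem can be decided in polynomial time by building one instance and inspecting an arbitrary repair of it.

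A *polynomial repairing algorithm* may make nondeterministic choices, but all its runs take polynomial time. If it is sound, then fixing the choices solves repair construction in polynomial time. If it is sound and complete, then repair checking is in NP, since a run certifies its output.

Two of our reductions use set splitting. Let $H$ be a nonempty set of triples over a set $V$, where a triple may repeat an element. A set $X\subseteq V$ *splits* a triple if it contains some but not all of its elements. We call $H$ *splittable* if one set splits all its triples.

Splittability is NP-complete. More precisely, a Boolean circuit can be translated in polynomial time into a set $H$ that is splittable if and only if the circuit is satisfiable, and any set splitting all of $H$ yields a satisfying input in polynomial time. This is the reduction to not-all-equal satisfiability [15, Chapter 9], with each negated variable $\neg x$ replaced by a new element $x'$ and the triple $(x,x,x')$.

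## 3 Basic constructions and facts

### 3.1 Disjunction width and guard level

**Definition 2.** Let $F$ be a set of universal constraints.

- The *disjunction width* $dw(F)$ is the least $d\ge0$ such that every constraint has at most one rhs atom with more than $d$ distinct variables.
- The *guard level* $gl(F)$ is the greatest $g\in\{1,2,\dots,\infty\}$ such that, in every constraint, every set of at most $g$ variables of one rhs atom occurs within one lhs atom.

Safety guarantees $gl(F)\ge1$. Full TGDs and denial constraints have width 0. Linear constraints and denial constraints have guard level $\infty$. The width of a union is the maximum of the widths, and its guard level is the minimum of the guard levels.

**Example 2.** The guard level of a nontrivial JD is one less than the size of a smallest attribute set contained in none of its components. It is 1 for the JD of Example 1 and 2 for $\bowtie[AB,BC,AC]$. The two disjunctive constraints of Example 1 have widths 2 and 1.

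### 3.2 Repairs obtained by deletion

An instance $I$ is *closed* for $F$ if every ground rule with all its lhs facts in $I$ has *all* its rhs facts in $I$. A closed instance may still violate denial constraints.

**Lemma 1.**

1. *Every maximal consistent subset of $I$ is a repair of $I$.*
2. *If $I$ is closed and $J$ is consistent, then $J\cap I$ is consistent. Hence the repairs of a closed instance are exactly its maximal consistent subsets.*
3. *If a set $D$ of values contains the constants of $F$, then the facts of a consistent instance that use only values from $D$ form a consistent instance.*

**Proof.** (1) If $J\subseteq I$ and $\Delta(I,J')\subseteq\Delta(I,J)$, then $J\subseteq J'\subseteq I$.

(2) A ground rule with its lhs in $J\cap I$ has an rhs fact in $J$. This fact lies in $I$ because $I$ is closed. Since $\Delta(I,J\cap I)\subseteq\Delta(I,J)$, every repair is a subset of $I$.

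(3) By safety, the rhs of a ground rule uses only values of its lhs and constants of $F$. ∎

## 4 Repairing up to the threshold

### 4.1 Constructing a repair

The algorithm divides the instance into layers and commits to a maximal choice in one layer before looking at the next.

**Definition 3.** A partition $I_0,\dots,I_r$ of $I$, with empty parts allowed, is a *layering* if $J\cap(I_0\cup\dots\cup I_i)$ is consistent for every consistent $J\subseteq I$ and every $i$.

**Algorithm 1.** Constructing a repair of $I$ from a layering $I_0,\dots,I_r$.

```
1: J ← ∅
2: for i ← 0, …, r do
3:     P ← ∅
4:     for each fact f ∈ I_i do
5:         if J ∪ K ⊨ F for some K with P ∪ {f} ⊆ K ⊆ I_i then
6:             P ← P ∪ {f}
7:     J ← J ∪ P
8: return J
```

**Lemma 2.** *Algorithm 1 returns a maximal consistent subset of $I$.*

**Proof.** Assume that $J$ is consistent at the start of round $i$. Throughout the inner loop, there is a set $K$ with $P\subseteq K\subseteq I_i$ and $J\cup K\models F$. Initially $K=\varnothing$ works, and line 5 preserves the property.

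When the loop ends, every such $K$ equals $P$, because a fact of $K\setminus P$ would have passed the test in line 5. So $J\cup P$ is consistent, and no larger subset of $I_i$ can replace $P$.

Let $J$ be the output, and suppose that $J\subsetneq J'\subseteq I$ with $J'$ consistent. Let $I_i$ be the first layer on which they differ. Then $J'\cap(I_0\cup\dots\cup I_i)$ is consistent, which contradicts the maximality of $P$ in round $i$. ∎

It remains to choose the layers so that line 5 is tractable.

**Theorem 1.** *If $dw(F)\le gl(F)$, then a repair w.r.t. $F$ can be constructed in polynomial time, using deletions only.*

**Proof.** Let $k=dw(F)$. For a fact $f$, let $val(f)$ be the set of its values that are not constants of $F$. List all subsets of $\bigcup_{f\in I}val(f)$ with at most $k$ elements as $Z_0=\varnothing,Z_1,\dots,Z_r$, in order of nondecreasing size. The list has polynomial length. Put $f\in I$ into the layer $I_i$ with the largest $i$ such that $Z_i\subseteq val(f)$.

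*This is a layering.* Let $J\subseteq I$ be consistent, and take a ground rule with its lhs in $J\cap(I_0\cup\dots\cup I_i)$. It has an rhs fact $f\in J$, say $f\in I_j$. The elements of $Z_j$ are the values of at most $k$ variables of the corresponding rhs atom. Since $k\le gl(F)$, these variables occur within one lhs atom. Hence $Z_j\subseteq val(f')$ for an lhs fact $f'$, and so $j\le i$.

*Line 5 takes polynomial time.* Call a fact $f$ *small* if $|val(f)|\le k$. A small fact of $I_i$ has $val(f)=Z_i$, because $val(f)$ appears in the list after all its proper subsets. The number of small facts in $I_i$ is therefore bounded by a constant.

Treat the facts of $I_i$ as propositional variables. The facts of $J$ are true, and all facts outside $J\cup I_i$ are false. Line 5 asks whether the clauses given by the ground rules with lhs in $J\cup I_i$ can be satisfied with $P\cup\{f\}$ true. By safety, there are polynomially many such clauses.

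Try every truth assignment to the small facts of $I_i$. By the definition of $dw(F)$, a ground rule has at most one rhs fact that is not small. What remains is thus a Horn formula, whose satisfiability is decidable in polynomial time.

Lemmas 1 and 2 complete the proof. ∎

Since $gl(F)\ge1$, the theorem covers full TGDs and denial constraints together with arbitrary constraints whose rhs is a disjunction of unary atoms. It also covers all sets of linear and denial constraints, including the set for which repair checking is shown coNP-complete in [17].

A different layering handles constraints of any width in the absence of cycles. A set of constraints is *acyclic* if the relation names can be ordered so that, in each constraint, all rhs names precede all lhs names.

**Proposition 1.** *If $F$ is the union of an acyclic set of universal constraints and a set of JDs, then a repair can be constructed in polynomial time.*

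**Proof.** Take the relations, in the order above, as the layers. No rhs fact of a ground rule belongs to a later relation than an lhs fact, so this is a layering. In round $i$, a ground rule with lhs in $J\cup I_i$ has no rhs fact in $I_i$ unless it comes from a JD. Line 5 is therefore a Horn satisfiability test. ∎

### 4.2 Completeness

Unlike the algorithm of [17], Algorithm 1 is not complete. This is unavoidable, as the following variant of the reduction in [17, Section 6] shows.

**Proposition 2.** *There is a set of width 1, consisting of one linear constraint and two denial constraints, that has no sound and complete polynomial repairing algorithm unless* NP = coNP.

**Proof.** It suffices to show that repair checking is coNP-hard for

$$C(x,y,z)\to T(x)\lor T(y)\lor T(z)\lor Z(x),$$
$$C(x,y,z)\land T(x)\land T(y)\land T(z)\to\mathbf{false},\qquad Z(x)\land T(v)\to\mathbf{false}.$$

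Given a nonempty set $H$ of triples over $V$, let $C_H=\{C(x,y,z):(x,y,z)\in H\}$ and put

$$I=C_H\cup\{T(v):v\in V\},\qquad J=C_H\cup\{Z(x):(x,y,z)\in H\}.$$

The instance $J$ is consistent. The instances $J'$ with $\Delta(I,J')\subseteq\Delta(I,J)$ consist of $C_H$, some $T$-facts of $I$, and some $Z$-facts of $J$.

If such a $J'$ is consistent and has a $Z$-fact, then it has no $T$-fact, and the first constraint forces $J'=J$. If it has no $Z$-fact, then $J'\ne J$, and $J'$ is consistent exactly when $\{v:T(v)\in J'\}$ splits all of $H$. Thus $J$ is a repair if and only if $H$ is not splittable. ∎

## 5 Repairing above the threshold

Every consistent subset of the input extends to a repair. A reduction must therefore ensure that no initial choice of facts, however unhelpful, allows the repairing algorithm to avoid the encoded problem. Our constructions do this by arranging that a missing fact always leaves room to write down an entire solution.

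### 5.1 Warm-up: arbitrary repairs are as hard as optimal ones

We use a 6-ary relation $O$ and a 4-ary relation $T$. Below, $c,d,e$ stand for triples of variables. The fact $O(c,d)$ says that the triple $c$ comes no later than $d$. The facts $T(c,v)$ describe a set owned by $c$. The set $F_0$ consists of

$$O(c,d)\to O(c,c),\qquad O(c,d)\to O(d,d),\qquad T(c,v)\to O(c,c),\tag{1}$$
$$O(c,c)\land O(d,d)\to O(c,d)\lor O(d,c),\qquad O(c,d)\land O(d,e)\to O(c,e),\tag{2}$$
$$O(x,y,z,c)\to T(c,x)\lor T(c,y)\lor T(c,z),\tag{3}$$
$$O(x,y,z,c)\land T(c,x)\land T(c,y)\land T(c,z)\to\mathbf{false}.\tag{4}$$

Constraints (1) and (2) say that $O$ is a total preorder on the triples $c$ with $O(c,c)$, and that only these triples own elements. Constraints (3) and (4) say that the set owned by $c$ splits every triple that comes no later than $c$.

For a set $H$ of triples over $V$, define

$$I_H=\{O(c,d):c,d\in H\}\cup\{T(c,v):c\in H,\ v\in V\}.$$

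**Lemma 3.** *From any repair of $I_H$ w.r.t. $F_0$ one can compute in polynomial time a set $X\subseteq V$ such that no subset of $V$ splits a proper superset of the triples of $H$ split by $X$.*

**Proof.** Let $J$ be a repair. Since $I_H$ is closed, $J$ is a maximal consistent subset of $I_H$. Put $H_J=\{c:O(c,c)\in J\}$. Let $X$ be the set owned by a greatest element of $H_J$, or $\varnothing$ if $H_J$ is empty. Then $X$ splits all of $H_J$.

Suppose that some $Y\subseteq V$ splits all of $H_J\cup\{c\}$, where $c\in H\setminus H_J$. By (1), $c$ takes no part in the preorder of $J$ and owns nothing. Consider

$$J\cup\{O(d,c):d\in H_J\cup\{c\}\}\cup\{T(c,v):v\in Y\}.$$

This instance places $c$ strictly above all other triples and lets it own $Y$. The predecessors and sets of the other triples are unchanged. It is therefore consistent, which contradicts the maximality of $J$. ∎

A *polynomially bounded NP optimization problem* has solutions of polynomial length that can be recognized in polynomial time. Their costs are natural numbers, computable in polynomial time and bounded by a polynomial in the input size.

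**Theorem 2.** *For every polynomially bounded NP optimization problem, an optimal solution, if one exists, can be computed in polynomial time from an arbitrary repair of one instance w.r.t. $F_0$. In particular, this holds for finding a maximum clique, and for finding a repair with the fewest changes w.r.t. any fixed set of universal constraints.*

**Proof.** We may assume that the cost is minimized. For each possible cost $t$, build a set $H_t$ of triples that is splittable if and only if there is a solution of cost at most $t$, and such that splitting $H_t$ yields such a solution (Section 2.3). Use disjoint elements for different $t$, and apply Lemma 3 to $H=\bigcup_tH_t$.

The resulting set $X$ splits every splittable $H_t$ entirely. Otherwise, changing $X$ on the elements of that $H_t$ would split a proper superset of triples. The least $t$ for which $X$ splits all of $H_t$ thus gives an optimal solution.

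By Lemma 1(3), repairs use only the values of the input and the constants of the constraints. So minimizing $|\Delta(I,J)|$ is a problem of the stated kind. ∎

### 5.2 Hardness at every guard level

The set $F_0$ has width 6 and guard level 1. To match Theorem 1 we use a gap problem.

Fix a finite alphabet $A$. A *game* $\Gamma=(U,W,E,\pi)$ consists of disjoint finite sets $U$ and $W$, a nonempty set of edges $E\subseteq U\times W$, and a relation $\pi(e)\subseteq A\times A$ for each edge $e$. Let $V=U\cup W$. A *labeling* $\alpha:V\to A$ satisfies the edge $e=(u,w)$ if $(\alpha(u),\alpha(w))\in\pi(e)$. The *value* of $\Gamma$ is the largest fraction of edges satisfied by a labeling.

The following is the standard consequence of the PCP theorem and the parallel repetition theorem. The alphabet can be padded to a power of two with labels that satisfy no edge.

**Theorem 3** ([5, 6, 16]). *For every $\gamma>0$ there is $q\ge1$ such that, over the alphabet $A=\{0,1\}^q$, it is NP-hard to distinguish games of value 1 from games of value at most $\gamma$.*

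The rest of this subsection proves the following.

**Theorem 4.** *For every $k\ge2$ there is a set $F_k$ with $dw(F_k)=k$ and $gl(F_k)=k-1$ for which repair construction is NP-hard. All its relations are $k$-ary, it has no constants or built-in predicates, and each of its constraints has at most two rhs atoms.*

Put

$$s=k+2,\qquad M=(2s)^{2k},\qquad \gamma=\frac1{2M},$$

and take $q$ and $A$ from Theorem 3.

**Values and sorts.** For a game $\Gamma$, the database values are the *entries* of the matrix $V\times V$, encoded as distinct nonzero numbers. Each entry $(v,v')$ has a *sort*:

- $\mathit{diag}$ if $v=v'$;
- the relation $\pi(v,v')$ if $(v,v')\in E$;
- $\mathit{blank}$ otherwise.

The set $\Theta$ of possible sorts consists of $\mathit{diag}$, $\mathit{blank}$ and the subsets of $A\times A$. It does not depend on $\Gamma$.

**Schema.** For every direction $\delta\in\{\mathit{row},\mathit{col}\}$ and every $\bar\theta\in\Theta^k$, the schema has the $k$-ary relations

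$$R_{\delta,\bar\theta}\qquad\text{and}\qquad B^{j,z}_{\delta,\bar\theta}\quad(1\le j\le q,\ z\in\{0,1\}).$$

When writing a constraint, we assign a sort to each of its variables. We omit the index $\bar\theta$ whenever it is the tuple of sorts of the arguments. Sorts serve only to select relation names, and they do not restrict the values a variable may take.

**Cells.** A *cell* over a set $Y$ is a tuple $c=(\delta,v;v_1,\dots,v_k)$ with a direction $\delta$ and *indices* $v,v_1,\dots,v_k\in Y$. We call $v_k$ its *last index*. The cell denotes $k$ entries on one line of the matrix $Y\times Y$:

$$\langle c\rangle=\begin{cases}((v,v_1),\dots,(v,v_k))&\text{if }\delta=\mathit{row},\\ ((v_1,v),\dots,(v_k,v))&\text{if }\delta=\mathit{col}.\end{cases}$$

We write $R(c)$ for $R_\delta(\langle c\rangle)$ and $B^{j,z}(c)$ for $B^{j,z}_\delta(\langle c\rangle)$. For $a\in A$, let

$$B^a(c)=B^{1,a_1}(c)\land\dots\land B^{q,a_q}(c),$$

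read as "$c$ carries the label $a$". Distinct cells over $V$ give distinct facts.

**Instance.** The instance $I_\Gamma$ consists of all facts $R(c)$ and $B^{j,z}(c)$ for all cells $c$ over $V$. It can be constructed in polynomial time. An instance is *total* if it contains $R(c)$ for every cell $c$ over $V$.

**Tests.** Let $S=\{u_1,w_1,\dots,u_s,w_s\}$ be a set of $2s$ formal symbols. We use the pairs in $S\times S$ as variables, so that cells over $S$ give atoms. An assignment $\theta$ of sorts to these variables is *admissible* if $\theta(p,p)=\mathit{diag}$ for every $p\in S$, and $\theta(u_b,w_b)$ is a subset of $A\times A$ for every $b$.

A *test for* $b\in\{1,\dots,s\}$ is a pair of cells over $S$ of the form

$$c'=(\delta,p;\bar p',u_b),\qquad c''=(\delta,p;\bar p'',w_b),$$

where $\bar p'$ and $\bar p''$ have length $k-1$, and neither $u_b$ nor $w_b$ occurs in $p,\bar p',\bar p''$. Altogether there are at most $s\cdot2\cdot(2s)^{2k-1}=M$ tests.

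Let $\theta$ be admissible, and let $\lambda$ assign a label in $A$ to every cell over $S$. The pair $(\theta,\lambda)$ *passes* the test above if $(\lambda(c'),\lambda(c''))\in\theta(u_b,w_b)$.

**Constraints.** Let $\bar x=(x_1,\dots,x_k)$, and let $\bar x^{-i}$ be $\bar x$ without $x_i$. For all $\delta,j,z$ and all assignments of sorts to the variables, $F_k$ contains

$$R_\delta(\bar x)\to B^{j,0}_\delta(\bar x)\lor B^{j,1}_\delta(\bar x),\tag{5}$$
$$B^{j,z}_\delta(\bar x)\to R_\delta(\bar x),\tag{6}$$
$$R_\delta(\bar x^{-1},y)\land\dots\land R_\delta(\bar x^{-k},y)\to R_\delta(\bar x).\tag{7}$$

For every admissible $\theta$ and every $\lambda$ such that $(\theta,\lambda)$ passes *no* test, it also contains

$$\bigwedge_{c\text{ a cell over }S}B^{\lambda(c)}(c)\to\mathbf{false},\tag{8}$$

with the variables sorted by $\theta$.

The set $F_k$ is finite and independent of $\Gamma$. Its width is $k$ because of (5), and its guard level is $k-1$ because of (7).

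The purpose of (7) is to create room. If one cell is missing, then for every $v\in V$ some cell with last index $v$ is missing too, so the missing cells can store a whole labeling. Constraints (8) require only one passing test, so this labeling makes up for any labels chosen earlier.

**Lemma 4.** *The instance $I_\Gamma$ is closed for $F_k$. Moreover, every substitution that maps the lhs of a constraint (8) into $I_\Gamma$ has the form $(p,p')\mapsto(\rho(p),\rho(p'))$ for some $\rho:S\to V$, and it sends each variable to an entry of the same sort.*

**Proof.** In $I_\Gamma$, the relation name of a fact records the sorts of its entries. Hence every substitution into $I_\Gamma$ preserves sorts.

Closure under (5) and (6) is immediate. In (7), every $x_j$ occurs in an lhs atom together with $y$, because $k\ge2$. So the images of all the $x_j$ lie on the line of direction $\delta$ through the image of $y$, and the rhs fact belongs to $I_\Gamma$.

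In (8), any two variables $(p,p')$ and $(p,p'')$ occur together in a row atom. Their images therefore have the same first coordinate, which we call $\rho(p)$. Likewise, the second coordinate of the image of $(p,p')$ is a function $\kappa(p')$ of $p'$ alone. Since $(p,p)$ has the sort $\mathit{diag}$, we get $\rho=\kappa$. ∎

A map $\rho:S\to V$ sends a cell $c$ over $S$ to a cell $\rho(c)$ over $V$ by acting on its indices.

**Lemma 5.** *If $\Gamma$ has value 1, then every consistent $J\subseteq I_\Gamma$ is contained in a total consistent $J'\subseteq I_\Gamma$.*

**Proof.** Let $\alpha$ satisfy all edges. Call a cell $c$ over $V$ *new* if $R(c)\notin J$. By (6), $J$ has no $B$-fact on a new cell.

Obtain $J'$ by adding, for each new cell $c$ with last index $v$, the fact $R(c)$ and the facts of $B^{\alpha(v)}(c)$. Then $\alpha(v)$ is the only label that $c$ carries in $J'$. The instance $J'$ is total and satisfies (5) and (6). It satisfies (7) because it is total and $I_\Gamma$ is closed.

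Suppose that $J'$ violates the constraint (8) for $(\theta,\lambda)$, and take $\rho$ from Lemma 4. Since $J$ is consistent, $\rho(c)$ is new for some cell

$$c=(\delta,p;\bar p),\qquad \bar p=(p_1,\dots,p_k).$$

This cell uses at most $k+1<s$ symbols. Choose $b$ such that it uses neither $u_b$ nor $w_b$.

Apply (7) in $J$ with $\bar x=\langle\rho(c)\rangle$, taking for $y$ the entry of the same line at index $\rho(u_b)$. The rhs fact is missing from $J$, so one of the lhs facts is missing too. That is, $\rho(c')$ is new for a cell

$$c'=(\delta,p;\bar p^{\,-i},u_b)$$

with some $i$. The same argument for $w_b$ gives a cell $c''=(\delta,p;\bar p^{\,-i'},w_b)$ such that $\rho(c'')$ is new. By the choice of $b$, the pair $(c',c'')$ is a test for $b$.

New cells carry only one label, so

$$\lambda(c')=\alpha(\rho(u_b)),\qquad\lambda(c'')=\alpha(\rho(w_b)).$$

The entry $(\rho(u_b),\rho(w_b))$ has the sort $\theta(u_b,w_b)\subseteq A\times A$. It is therefore an edge with this relation, and $\alpha$ satisfies it. Hence $(\theta,\lambda)$ passes the test $(c',c'')$, contrary to the definition of (8). ∎

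**Lemma 6.** *If some consistent $J\subseteq I_\Gamma$ is total, then $\Gamma$ has value at least $1/M$.*

**Proof.** By (5), every cell $c$ over $V$ carries a label in $J$. Fix one and call it $\ell(c)$.

Draw edges $e_1,\dots,e_s$ independently and uniformly from $E$, and define $\rho$ by $(\rho(u_b),\rho(w_b))=e_b$. Let $\theta(p,p')$ be the sort of $(\rho(p),\rho(p'))$, and let $\lambda(c)=\ell(\rho(c))$. Then $\theta$ is admissible, and $\rho$ maps the conjunction $\bigwedge_cB^{\lambda(c)}(c)$ into $J$. Since $J$ is consistent, $(\theta,\lambda)$ passes some test.

This holds for every outcome, and there are at most $M$ tests. So some fixed test $(c',c'')$, for some fixed $b$, satisfies

$$\Pr\big[(\ell(\rho(c')),\ell(\rho(c'')))\in\pi(e_b)\big]\ge 1/M.$$

Fix the edges other than $e_b$ so that the inequality still holds for uniformly random $e_b$. By the definition of a test, $\ell(\rho(c'))$ now depends only on the endpoint of $e_b$ in $U$, and $\ell(\rho(c''))$ only on its endpoint in $W$. These two functions form a labeling that satisfies at least a $1/M$ fraction of the edges. ∎

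**Proof of Theorem 4.** By Lemmas 1 and 4, the repairs of $I_\Gamma$ are its maximal consistent subsets. If $\Gamma$ has value 1, then every repair is total by Lemma 5. If its value is at most $\gamma<1/M$, then no repair is total by Lemma 6. Checking whether one arbitrary repair is total thus solves the problem of Theorem 3. ∎

Over a unary schema, $dw(F)\le1\le gl(F)$. Together with the case $k=2$, this settles the dependence on arity.

**Corollary 1.** *Repair construction takes polynomial time for every set of universal constraints over unary relations. It is NP-hard for some set over binary relations.*

### 5.3 Adding disjunction to a given set of TGDs

Only (7) keeps the guard level of $F_k$ finite. Any pure full TGD of the same guard level can take its place.

**Theorem 5.** *Let $\Sigma$ be a set of pure full TGDs, and let $g=gl(\Sigma)$.*

1. *For every set $G$ of linear and denial constraints with $dw(G)\le g$, a repair w.r.t. $\Sigma\cup G$ can be constructed in polynomial time.*
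2. *If $g$ is finite, there is a set $G$ of linear and denial constraints with $dw(G)=g+1$ such that repair construction for $\Sigma\cup G$ is NP-hard. The set $G$ uses additional $(g+1)$-ary relations, at most one constant, and at most two rhs atoms per constraint.*

**Proof.** In the first part, $gl(\Sigma\cup G)=g$ and $dw(\Sigma\cup G)=dw(G)$, so Theorem 1 applies.

For the second part, let $k=g+1$. Some TGD in $\Sigma$ has $k$ distinct rhs variables $x_1,\dots,x_k$ that do not all occur in one lhs atom. Replacing its other variables by the constant $0$ gives a consequence of $\Sigma$ of the form

$$\beta_1(\bar x)\land\dots\land\beta_n(\bar x)\to\eta(\bar x).\tag{9}$$

Here the atom $\eta$ contains all of $x_1,\dots,x_k$, and each atom $\beta_h$ omits some variable $x_{i(h)}$.

Take the schema of $F_k$ disjoint from that of $\Sigma$, and add $k$-ary relations $N_{\delta,\bar\theta}$. The set $G$ consists of (5), (6), (8) and, for all $\delta$, all $h$ and all assignments of sorts,

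$$R_\delta(\bar x^{-i(h)},y)\to\beta_h(\bar x),\tag{10}$$
$$\eta(\bar x)\to R_\delta(\bar x)\lor N_\delta(\bar x),\tag{11}$$
$$N_\delta(\bar x)\land R_\delta(\bar x^{-1},y)\land\dots\land R_\delta(\bar x^{-k},y)\to\mathbf{false}.\tag{12}$$

The relation names of $\Sigma$ carry no sort index. These constraints are safe, and $G$ has the stated form.

The set $\Sigma\cup G$ implies (7). Indeed, the lhs of (7) gives all the $\beta_h(\bar x)$ by (10), and hence $\eta(\bar x)$ by (9). Then (11) and (12) give $R_\delta(\bar x)$.

For a game $\Gamma$, let $D=(V\times V)\cup\{0\}$. Let $K$ consist of

- all facts over $D$ in the relations of $\Sigma$, and
- all facts $N_{\delta,\bar\theta}(\bar t)$ with $\bar t\in D^k$ and $R_{\delta,\bar\theta}(\bar t)\notin I_\Gamma$.

Put $I=I_\Gamma\cup K$, and let $J$ be any repair of $I$ w.r.t. $\Sigma\cup G$. Then $J\models F_k$, and so $J\cap I_\Gamma\models F_k$ by Lemmas 1 and 4. If $\Gamma$ has value at most $\gamma$, Lemma 6 shows that $J$ is not total.

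Suppose instead that $\Gamma$ has value 1. By Lemma 5, $J\cap I_\Gamma$ extends to a total $J'\subseteq I_\Gamma$ with $J'\models F_k$. The instance $J'\cup K$ satisfies $\Sigma\cup G$:

- Constraints (5), (6) and (8) hold in $J'$.
- The set $\Sigma$ and (10) hold because $K$ contains all facts over $D$ in the relations of $\Sigma$.
- Constraint (11) holds by the definition of $K$, because $J'$ contains every $R$-fact of $I_\Gamma$.
- If the $R$-facts of a ground instance of (12) lie in $J'$, then $R_\delta(\bar x)$ lies in the closed instance $I_\Gamma$. Hence $N_\delta(\bar x)\notin K$.

Finally,

$$\Delta(I,J'\cup K)=I_\Gamma\setminus J'\subseteq I_\Gamma\setminus J\subseteq\Delta(I,J).$$

Since $J$ is a repair, $J=J'\cup K$, and so $J$ is total. Once more, one arbitrary repair solves the problem of Theorem 3. ∎

For example, every nontrivial multivalued dependency has its threshold between unary and binary disjunctions. The JD $\bowtie[AB,BC,AC]$ has its threshold between binary and ternary ones.

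## 6 Related work

The closest work is that of Staworko and Chomicki [17], from which we take the setting and the notions of sound and complete repairing. Theorem 1 extends the class of constraints for which they construct a repair, and Proposition 2 adapts their lower bound for repair checking to unary disjunctions. Afrati and Kolaitis [2], ten Cate, Fontaine and Kolaitis [9], and Arming, Pichler and Sallinger [4] classify repair checking or consistent query answering for many classes of constraints. Bienvenu and Bourgaux [8] study these decision problems for universal constraints with priorities.

Abriola et al. [1] prove that constructing a deletion-only repair is hard for fixed Reg-GXPath constraints on graphs. They do so by showing that the existence of a nonempty such repair is NP-hard. Mahmood et al. [14] prove NP-hardness of the corresponding existence problem for a fixed set of functional and inclusion dependencies. This route is unavailable for universal constraints. By Lemma 1(3), an instance with a nonempty consistent subset has one of bounded size. By Lemma 1(1), our lower bounds for repair construction apply to deletion-only repairs as well.

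Finding a repair with the *fewest* changes can be NP-hard already for functional dependencies [13], although an arbitrary repair is then easy to find. Theorem 2 shows that this gap disappears for universal constraints as a class. Chen and Toda [10] related the selection of inclusion-maximal solutions to NP optimization in general, and the passage from Lemma 3 to Theorem 2 is an argument of that kind.

Algorithm 1 combines Horn reasoning, as in [17], with two older ideas. One is the relation-by-relation treatment of acyclic inclusion dependencies by Chomicki and Marcinkowski [11], which Proposition 1 follows. The other is the vertex-by-vertex construction of minimal graph completions, used for instance in [12]. For a full TGD, infinite guard level is the same as being frontier-guarded [7].

## 7 Conclusions and future work

A repair can be constructed in polynomial time as long as disjunctive decisions concern only combinations of values too small for the constraints to create. One step beyond this condition, at every guard level, there are fixed constraints for which the problem is NP-hard. Table 1 summarizes the results.

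| Constraints added to $\Sigma$ | Sound polynomial algorithm | Sound and complete polynomial algorithm |
|---|---|---|
| No disjunction | Always [17] | Always [17] |
| Width at most $d$, where $1\le d\le gl(\Sigma)$ | Always (Theorem 1) | Not always, unless NP = coNP (Proposition 2) |
| Width at most $d$, where $d>gl(\Sigma)$ | Not always, unless P = NP (Theorem 5) | Not always, unless P = NP (Theorem 5) |

*Table 1. Repairing when a set $\Sigma$ of pure full TGDs is extended by linear and denial constraints, possibly over additional relations.*

Several questions remain open. We have not classified the individual sets of constraints above the threshold, some of which are tractable by Proposition 1. The sets $F_k$ are very large, and it would be useful to find small ones, perhaps by a proof that avoids the PCP theorem. We also do not know whether the denial constraints in Theorem 5 can be replaced by functional dependencies.
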